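\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\R{\mathbb{R}}\def\F{\mathbb{F}}\def\LL{\mathbb{L}}
\def\cA{\mathcal{A}}\def\cE{\mathcal{E}}\def\cF{\mathcal{F}}\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}\def\cI{\mathcal{I}}\def\cL{\mathcal{L}}\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}\def\cT{\mathcal{T}}\def\cW{\mathcal{W}}
\def\e{\varepsilon}\def\1{\mathbf{1}}

\begin{document}

\title{\bf Selection of Skorokhod embeddings\\ by vanishing common noise\\ in mean field optimal stopping}
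\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brownian particles start at the origin and are subject to an additive common noise of intensity $\e$. They must be stopped, at an integrable time, so as to minimize the mean square Wasserstein distance between their conditional law and a centered target with finite variance. For $\e=0$, every Skorokhod embedding is optimal. On the real line, we prove that as $\e\to0$ the asymptotically optimal stopping times converge to Rost's embedding $\tau_R$, and that the value is equivalent to $\e^2\int_0^\infty\P(\tau_R>t)^2dt$. This holds for $\cW_1$ if the target has no atom at the origin, and for $\cW_2$ if it is absolutely continuous. For $\cW_2$, we also find the limit criterion for all targets without singular continuous part, and show that atoms can prevent the selection of $\tau_R$. In higher dimension, for regular and strictly embeddable targets on a bounded convex domain, the limit criterion for $\cW_2$ is given by a projection on harmonic gradients.
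\end{abstract}

\noindent\textbf{MSC2020.} 60G40, 49N80, 60J65, 49Q22.

\medskip
\noindent\textbf{Keywords.} Mean field optimal stopping, common noise, Skorokhod embedding, Rost embedding, zero noise limit.

\section{Introduction}

This paper starts from the mean field optimal stopping problem with common noise of Talbi \& Touzi \cite[Section 4.2]{TT}, whose reward depends on the conditional law of the stopped state. We ask what remains of the common noise when its intensity tends to zero. Let $X^\e:=W+\e W^0$, where $W$ is the idiosyncratic noise and $W^0$ the common noise, and consider, for a target law $\mu$:
\begin{equation}\label{problem}
V_{r,\e}:=\inf_{\E[\tau]<\infty}\E\Big[\cW_r\big(\cL(X^\e_\tau|W^0),\mu\big)^2\Big].
\end{equation}
For $\e=0$, every solution of the Skorokhod embedding problem $W_\tau\sim\mu$ has zero cost. The criterion does not involve the stopping time itself, and so expresses no preference among these solutions. We show that an arbitrarily small common noise does.

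Mean field optimal stopping was developed by Talbi, Touzi \& Zhang \cite{TTZ}. With common noise, He \cite{He} proved the convergence of the finite population problem, and the dynamic programming equation is derived in \cite{TT} from an It\^o formula for conditional laws. Target problems for conditional laws of controlled diffusions were studied by Bouchard, Djehiche \& Kharroubi \cite{BDK}. The idea of selecting a solution by a vanishing common noise is borrowed from mean field games, see Delarue \& Foguen Tchuendom \cite{DF} and Cecchin \& Delarue \cite{CD}.

The Skorokhod problem has many solutions, surveyed by Ob\l\'oj \cite{Ob}. They are usually distinguished by adding a cost on the stopped path, a method made systematic by Beiglb\"ock, Cox \& Huesmann \cite{BCH}. Strictly convex functions of $\tau$ lead to Root's solution, and strictly concave ones to the reversed barrier of Rost \cite{Ro}, see also Cox \& Peskir \cite{CP}. To our knowledge, selection among embeddings by common noise has not been considered before.

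Our main result is that, on the real line, the noise creates the cost
$$
\e^2\int_0^\infty\P(\tau>t)^2dt,
$$
and thereby selects Rost's solution. We prove this for $r=1$ if $\mu(\{0\})=0$, and for all $r\in[1,2]$ if $\mu$ has a density, with no regularity requirement. The lower bound comes from the fluctuation of the conditional mean. The main difficulty is to cancel all the other fluctuations, which have the same order and mostly affect particles that are already stopped. We do so by keeping a small reserve of particles alive until the relevant part of the common noise has been observed. This feedback is essential: for $\cW_2$ and an atomless target, Rost's rule applied without correction is, to leading order, a \emph{worst} embedding (Remark \ref{rem:blind}).

Section \ref{sec:rost} contains the selection theorem. Section \ref{sec:atoms} gives the limit criterion for $\cW_2$ in the presence of atoms, and shows that the assumption of a density cannot be removed. Section \ref{sec:dim} treats regular targets in higher dimension. Three technical lemmas are proved in Appendix \ref{sec:app}.

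\medskip
\noindent\textbf{Notations.} We write $\cW_r$ for the $r$-Wasserstein distance, $\cL$ for laws, and $\|\cdot\|$ for the norm of $\LL^2(\P)$. The filtered space $(\Omega,\cF,\F,\P)$ satisfies the usual conditions. It carries an $\F$-Brownian motion $(W,W^0)$ and three independent $\cF_0$-measurable uniform variables $U,U',U''$. Until Section \ref{sec:dim}, $W$ and $W^0$ are scalar. The filtration of $W^0$ is $\F^0=(\cF^0_t)_{t\ge0}$, and $\cF^0:=\sigma(W^0)$, $\E^0:=\E[\,\cdot\,|\cF^0]$, $\cI:=\sigma(W,U)$. We denote by $\cT$ the set of integrable $\F$-stopping times, and $p_\tau(t):=\P(\tau>t)$. Time integrals without bounds are over $\R_+$.

\section{Selection of Rost's embedding}\label{sec:rost}

Let $\mu$ be a centered law on $\R$ with variance $v\in(0,\infty)$. For $r\in[1,2]$ and $\tau\in\cT$, set
$$
m^\e_\tau:=\cL(X^\e_\tau|\cF^0),\qquad J_{r,\e}(\tau):=\E\big[\cW_r(m^\e_\tau,\mu)^2\big],\qquad \Lambda(\tau):=\int p_\tau(t)^2dt,
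$$
so that $V_{r,\e}=\inf_\cT J_{r,\e}$. Since $X^\e_{\tau\wedge T}\to X^\e_\tau$ in $\LL^2$, this is the limit as $T\to\infty$ of the values with a finite horizon $T$, which is the setting of \cite{TT}. Some integrability of $\tau$ is needed, as drawing a point from $\mu$ and waiting for $X^\e$ to hit it has zero cost.

\begin{definition}
{\rm(i)} An embedding is an integrable stopping time $\tau$ of the augmented filtration generated by $(W,U)$ such that $W_\tau\sim\mu$. The set of embeddings is denoted by $\cS$.

\noindent{\rm(ii)} A family $(\tau_\e)\subset\cT$ is asymptotically optimal if $J_{r,\e}(\tau_\e)=V_{r,\e}+o(\e^2)$.
\end{definition}

Every $\tau\in\cS$ is independent of $W^0$ and has mean $v$, so that $J_{r,\e}(\tau)\le\|\e W^0_\tau\|^2=\e^2v$.

We recall the following facts from \cite{CP} and \cite[Theorem 2.4 and Remark 2.3]{BCH}. If $\mu(\{0\})=0$, there are a nondecreasing $b^+\ge0$ and a nonincreasing $b^-\le0$, unique once taken left-continuous, such that
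$$
\tau_R:=\inf\big\{t>0:W_t\notin(b^-(t),b^+(t))\big\}
$$
belongs to $\cS$. This is Rost's embedding. It minimizes $\E[\tau\wedge t]$ over $\cS$ for every $t$, and it is the a.s.\ unique minimizer of $\E[1-e^{-\tau}]$ over $\cS$. We denote $M_R:=\int p_{\tau_R}dW^0=\E^0[W^0_{\tau_R}]$.

\begin{theorem}\label{thm:rost}
Assume either that $r=1$ and $\mu(\{0\})=0$, or that $r\in[1,2]$ and $\mu$ is absolutely continuous. Then
$$
\lim_{\e\to0}\e^{-2}V_{r,\e}=\Lambda(\tau_R),
$$
and every asymptotically optimal family $(\tau_\e)$ converges to $\tau_R$ in probability. If $r=2$, the convergence holds in $\LL^1$, and the conditional law is, to first order, a translate of the target:
\begin{equation}\label{translate}
\E\big[\cW_2(m^\e_{\tau_\e},\,\mu*\delta_{\e M_R})^2\big]=o(\e^2).
\end{equation}
\end{theorem}

By the It\^o isometry, we have for all $\tau\in\cT$ and $k\in L^2(\R_+)$:
\begin{equation}\label{cov}
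\E\Big[X^\e_\tau\int k\,dW^0\Big]=\e\int k\,p_\tau\,dt.
\end{equation}
As $\cW_r$ dominates the distance between the means, the choice $k=p_\tau$ and the Cauchy-Schwarz inequality give
\begin{equation}\label{lower}
J_{r,\e}(\tau)\ge\big\|\E^0[X^\e_\tau]\big\|^2\ge\e^2\Lambda(\tau).
\end{equation}
The next two lemmas are proved in Appendix \ref{sec:app}. The first is a variant of the compactness of randomized stopping times due to Baxter \& Chacon \cite{BC}. The second replaces a small displacement of an absolutely continuous law by a change of density.

\begin{lemma}\label{lem:compact}
Let $\e_n\to0$ and $\tau_n\in\cT$ with $J_{1,\e_n}(\tau_n)=O(\e_n^2)$. Then, along a subsequence, $(W,\tau_n)$ converges in law to $(W,\tau)$ for some $\tau\in\cS$.
\end{lemma}

\begin{lemma}\label{lem:relabel}
Let $(Y,D)$ be a pair of square integrable real random variables, independent of $U'$, such that $\P(Y\in\cdot\,,D\neq0)$ is absolutely continuous. For all $\alpha>0$, there are $\sigma(Y,D,U')$-measurable variables $Y_\e$ with
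$$
\cL(Y_\e)\le(1+\alpha)\cL(Y)\qquad\mbox{and}\qquad\|Y_\e-Y-\e D\|=o(\e).
$$
\end{lemma}

To state the upper bound, fix $\bar\tau\in\cS$ and let $Y:=W_{\bar\tau}$. We call \emph{correction} a pair $(\Gamma,D)$ such that, for some $T>0$ and some finite $\sigma$-algebra $\cG\subset\cF^0_T$:
\begin{itemize}
\item $\Gamma=\int_0^\cdot\gamma_tdt$, where $\gamma$ is an $\F^0$-adapted step process on a finite deterministic grid, which is $\cG$-measurable and vanishes after $T$;
\item $D\in\LL^2(\cG\vee\cI)$, and $\P(Y\in\cdot\,,D\neq0)$ is absolutely continuous.
\end{itemize}
We shall use two approximation properties.

\smallskip
\noindent(A1) If $B=\int_0^\cdot b\,dW^0$ with $b$ deterministic and bounded, then $\|B_{\bar\tau}-\Gamma_{\bar\tau}\|$ can be made arbitrarily small. Indeed, interpolate $B$ linearly on a grid of mesh $1/n$ with a delay of one step, and freeze it at $T$. The mean square error at time $t$ is at most $C(1/n+(t-T)^+)$, and $\bar\tau$ is integrable and independent of $W^0$. It remains to approximate each slope by a finitely valued function of itself.

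\smallskip
\noindent(A2) If $D^*\in\LL^2(\cF^0\vee\cI)$, then $\E[D^*|\cG\vee\cI]$ is arbitrarily close to $D^*$ for suitably large $T$ and $\cG$, by martingale convergence.

\begin{proposition}\label{prop:upper}
Let $(\Gamma,D)$ be a correction, and set $Z:=W^0_{\bar\tau}-\Gamma_{\bar\tau}-D$ and $M:=\E^0[\Gamma_{\bar\tau}+D]$. Then:

\noindent{\rm(i)} $\limsup_{\e\to0}\e^{-2}V_{1,\e}\le(\|Z\|+\|M\|)^2$;

\noindent{\rm(ii)} if $M=0$, then $\limsup_{\e\to0}\e^{-2}V_{2,\e}\le\|Z\|^2$.
\end{proposition}

\begin{proof}
We construct $\tau\in\cT$ and a random variable $\xi$ with $\cL(\xi|\cF^0)=\mu$, so that
\begin{equation}\label{label}
\cW_r(m^\e_\tau,\mu)^r\le\E^0|X^\e_\tau-\xi|^r.
\end{equation}
The variable $\xi$ only defines a coupling, and need not be $\cF_\tau$-measurable. Fix $\delta\in(0,1)$, and let $R:=\{U''\le\delta\}$ be the event that the particle belongs to the reserve. Set
$$
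\eta:=\frac12\min_x\int|y-x|\mu(dy)>0,\qquad H:=\inf\{t:|W_t|=\eta\},\qquad\kappa:=\delta\,\P(H>T)>0.
$$
Conditionally on $\cF^0$, the vector $(W,U,U',U'')$ keeps its law, and $\gamma$ is one of finitely many deterministic functions.

\medskip
\noindent\textbf{1.} We first treat the particles outside the reserve. Apply Lemma \ref{lem:relabel} on each atom of $\cG$, with $\alpha:=\kappa/4$. This gives $Y_\e$, measurable with respect to $\cG\vee\cI\vee\sigma(U')$, with $\cL(Y_\e|\cF^0)\le(1+\alpha)\mu$ and $\|Y_\e-Y-\e D\|=o(\e)$. Define
$$
\zeta:=\inf\Big\{t:\Big|\int_0^t\gamma\,dW\Big|\ge\e^{-1/2}\Big\},\qquad\tilde W:=W+\e\Gamma_{\cdot\wedge\zeta}.
$$
For a functional $\Phi$ of $(W,U,U',W^0)$, let $\tilde\Phi$ be the same functional evaluated at $(\tilde W,U,U',W^0)$. By Girsanov's theorem, $\E^0[\cE\tilde\Phi]=\E^0[\Phi]$, where
$$
\cE:=\exp\Big(-\e\int_0^\zeta\gamma\,dW-\frac{\e^2}2\int_0^\zeta\gamma^2dt\Big).
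$$
Since $|\log\cE|\le\sqrt\e+C\e^2$, it follows that for small $\e$:
\begin{equation}\label{girsanov}
\big|\E^0[\tilde\Phi]-\E^0[\Phi]\big|\le C\sqrt\e\;\E^0|\Phi|.
\end{equation}
Let $\tilde\tau\in\cT$ be the rule $\bar\tau$ applied to $(\tilde W,U)$. On $R^c$, we take $\tau:=\tilde\tau$ and $\xi:=\tilde Y_\e$.

We have $\tilde Y=W_{\tilde\tau}+\e\Gamma_{\tilde\tau\wedge\zeta}$, where $\Gamma$ is bounded and $\P(\zeta<\infty)\to0$. Hence $\tilde Y_\e=W_{\tilde\tau}+\e(\Gamma_{\tilde\tau}+\tilde D)+o(\e)$ in $\LL^2$. As $\E^0[W_{\tilde\tau}]=0$, we deduce from \eqref{girsanov} that the $\cG$-measurable law $\nu_\e:=\cL(\tilde Y_\e|\cF^0)$ satisfies, for small $\e$ and on each atom of $\cG$,
\begin{equation}\label{nu}
\nu_\e\le(1+2\alpha)\mu,\qquad\int y\,\nu_\e(dy)=\e M+o(\e),\qquad\int y^2\nu_\e(dy)\to v,
\end{equation}
and that
\begin{equation}\label{main}
\|X^\e_{\tilde\tau}-\tilde Y_\e\|=\e\|\tilde Z\|+o(\e)=\e\|Z\|+o(\e).
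\end{equation}

\noindent\textbf{2.} The reserve now makes up the difference between $\nu_\e$ and $\mu$. Let
$$
\mu_\e:=\mu+\frac{1-\delta}\kappa(\mu-\nu_\e).
$$
By \eqref{nu}, this is a probability measure with $\mu_\e\ge\mu/2$. Its second moment tends to $v$, and its mean is
$$
a_\e=-\frac{1-\delta}\kappa\,\e M+o(\e).
$$
Let $\bar\mu_\e:=\mu_\e*\delta_{-a_\e}$. Both $\lambda=\mu$ and $\lambda=\bar\mu_\e$ are centered and satisfy $\int|y-x|\lambda(dy)\ge|x|\vee\eta$ for all $x$. The right hand side is the same integral for $\beta:=\frac12(\delta_{-\eta}+\delta_\eta)$. Thus $\lambda$ dominates $\beta$ in convex order, and a Brownian motion with initial law $\beta$ can be stopped with law $\lambda$ at an integrable time \cite{CW,Ob}.

By symmetry and the strong Markov property, $W_{H+\cdot}$ is such a Brownian motion, and is independent of $H$. On $R$, we wait until $H$ and proceed as follows:
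\begin{itemize}
\item if $H\le T$, we embed $\mu$ in $W_{H+\cdot}$ and set $\xi:=W_\tau$;
\item if $H>T$, we embed $\bar\mu_\e$ in $W_{H+\cdot}$ and set $\xi:=W_\tau+a_\e$.
\end{itemize}
Since $\bar\mu_\e$ takes finitely many values and is known at time $T$, this defines $\tau\in\cT$. Moreover,
$$
\cL(\xi|\cF^0)=(1-\delta)\nu_\e+(\delta-\kappa)\mu+\kappa\mu_\e=\mu.
$$

\noindent\textbf{3.} By construction,
$$
X^\e_\tau-\xi=\1_{R^c}(X^\e_{\tilde\tau}-\tilde Y_\e)+\e\1_RW^0_\tau-a_\e\1_{R\cap\{H>T\}}.
$$
The first term is controlled by \eqref{main}. As $R\in\cF_0$, we have $\|\1_RW^0_\tau\|^2=\E[\1_R\tau]=\E[\1_RW_\tau^2]\to\delta v$. The absolute value of the last term has conditional expectation $\kappa|a_\e|\le\e|M|+o(\e)$, and this term is $o(\e)$ uniformly if $M=0$. We insert these estimates in \eqref{label}, and let $\e\to0$ and then $\delta\to0$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:rost}.}
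\textbf{1.} Apply Proposition \ref{prop:upper} with $\bar\tau=\tau_R$. If $r=1$, take $D=0$, and $\Gamma$ approximating $W^0$ as in (A1). Then $Z$ is close to $0$ and $M$ is close to $M_R$. If $\mu$ is absolutely continuous, take $\Gamma=0$ and $D:=\E[W^0_{\tau_R}-M_R|\cG\vee\cI]$. Since $\cI$ is independent of $\cF^0$, we have $M=\E[W^0_{\tau_R}-M_R|\cG]=0$, and $Z$ is close to $M_R$ by (A2). As $V_{r,\e}\le V_{2,\e}$, we obtain in both cases
$$
\limsup_{\e\to0}\e^{-2}V_{r,\e}\le\|M_R\|^2=\Lambda(\tau_R).
$$

\noindent\textbf{2.} We next show that $\tau_R$ is the only minimizer of $\Lambda$ on $\cS$. Let $\tau\in\cS$, and let $\hat\tau_R$ be an independent copy of $\tau_R$. Then
$$
\int p_\tau p_{\tau_R}dt=\E[\tau\wedge\hat\tau_R]\ge\E[\tau_R\wedge\hat\tau_R]=\Lambda(\tau_R),
$$
whence $\Lambda(\tau)\ge\Lambda(\tau_R)+\int(p_\tau-p_{\tau_R})^2dt$. So a minimizer has the law of $\tau_R$. It therefore minimizes $\E[1-e^{-\tau}]$, and equals $\tau_R$.

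\medskip
\noindent\textbf{3.} Let $(\tau_\e)$ be asymptotically optimal. By Lemma \ref{lem:compact}, every sequence $\e_n\to0$ has a subsequence along which $(W,\tau_{\e_n})$ converges in law to some $(W,\tau)$ with $\tau\in\cS$. By Fatou's lemma, \eqref{lower} and Step 1,
$$
\Lambda(\tau)\le\liminf_n\e_n^{-2}V_{r,\e_n}\le\limsup_n\e_n^{-2}V_{r,\e_n}\le\Lambda(\tau_R).
$$
By Step 2, $\tau=\tau_R$. This proves the convergence of the values, and that of $(W,\tau_\e)$ to $(W,\tau_R)$ in law. For continuous $\phi$, we then have $\E[|\tau_\e-\phi(W)|\wedge1]\to\E[|\tau_R-\phi(W)|\wedge1]$. Since $\tau_R$ is a function of $W$, the limit can be made arbitrarily small. Hence $\tau_\e\to\tau_R$ in probability.

\medskip
\noindent\textbf{4.} Let $r=2$. Then $(1+\e^2)\E[\tau_\e]=\|X^\e_{\tau_\e}\|^2\to v=\E[\tau_R]$, which gives the $\LL^1$ convergence. With $M_\e:=\E^0[X^\e_{\tau_\e}]/\e$, we have
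$$
J_{2,\e}(\tau_\e)=\e^2\|M_\e\|^2+\E\big[\cW_2(m^\e_{\tau_\e},\mu*\delta_{\e M_\e})^2\big].
$$
Thus $\limsup\|M_\e\|\le\|M_R\|$, while $\E[M_\e M_R]\to\|M_R\|^2$ by \eqref{cov}. So $M_\e\to M_R$ in $\LL^2$, and the last term above is $o(\e^2)$. This proves \eqref{translate}. \qed

\begin{remark}\label{rem:blind}
If $\mu$ is atomless, then $\e^{-2}J_{2,\e}(\tau_R)\to v$, the largest possible limit for an embedding. Indeed, $W_{\tau_R}\in\{b^-(\tau_R),b^+(\tau_R)\}$, and a monotone function repeats at most countably many values. So $\tau_R=\ell(W_{\tau_R})$ for some Borel function $\ell$, and $m:=m^\e_{\tau_R}$ is the image of $\mu$ by $x\mapsto x+\e w(x)$, with $w(x):=W^0_{\ell(x)}$. If $\varphi'\in C_c^\infty(\R)$, two Taylor expansions give, a.s.,
$$
\e\int\varphi'w\,d\mu+O(\e^2)=\int\varphi\,d(m-\mu)\le\|\varphi'\|_{L^2(\mu)}\cW_2(m,\mu)+O(\e^2).
$$
Hence $\liminf\e^{-1}\cW_2(m,\mu)\ge\|w\|_{L^2(\mu)}$. As $\E\|w\|^2_{L^2(\mu)}=v$, the claim follows from Fatou's lemma.
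\end{remark}

\section{Targets with atoms}\label{sec:atoms}

In this section $r=2$. A particle stopped near an atom has to be matched with this atom, so its error is fixed when it stops and cannot depend on the later common noise. This changes the limit criterion. Let $\cA$ be the set of atoms of $\mu$. For $\tau\in\cS$, define, with $0/0:=0$,
$$
s_\tau(t):=\P(\tau\le t,\,W_\tau\in\cA),\qquad\Lambda_\cA(\tau):=\int\frac{p_\tau(t)^2}{1-s_\tau(t)}\,dt.
$$
Since $p_\tau\le1-s_\tau$, we have $\Lambda\le\Lambda_\cA\le v$.

\begin{theorem}\label{thm:atoms}
Assume that $\mu$ has no singular continuous part. Then
$$
\lim_{\e\to0}\e^{-2}V_{2,\e}=\min_{\cS}\Lambda_\cA.
$$
If $(\tau_\e)$ is asymptotically optimal, every limit point in law of $(W,\tau_\e)$ as $\e\to0$ is of the form $(W,\tau)$, where $\tau$ minimizes $\Lambda_\cA$ on $\cS$.
\end{theorem}

In particular, if $\mu$ is purely atomic, then $\Lambda_\cA\equiv v$, and every embedding is asymptotically optimal.

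\begin{proof}
\textbf{1.} Fix $\bar\tau\in\cS$, and write $Y:=W_{\bar\tau}$, $p:=p_{\bar\tau}$, $s:=s_{\bar\tau}$ and $c:=\mu(\cA^c)$. We show that $\limsup\e^{-2}V_{2,\e}\le\Lambda_\cA(\bar\tau)$. If $c=0$, this is the bound $V_{2,\e}\le\e^2v$. If $c>0$, let $k:=p/(1-s)\le p/c$ and $N:=\int_0^\cdot k\,dW^0$, and set
$$
Z^*:=N_{\bar\tau}+\1_{\{Y\notin\cA\}}(N_\infty-N_{\bar\tau})=\int k(t)\big(1-\1_{\{\bar\tau\le t,\,Y\in\cA\}}\big)dW^0_t.
$$
As $(\bar\tau,Y)$ is independent of $W^0$,
$$
\|Z^*\|^2=\int k^2(1-s)dt=\Lambda_\cA(\bar\tau),\qquad\E^0[Z^*]=\int p\,dW^0=\E^0[W^0_{\bar\tau}].
$$
Write $W^0_{\bar\tau}-Z^*=B_{\bar\tau}+D^*$, with $B:=W^0-N$ and $D^*:=\1_{\{Y\notin\cA\}}(N_{\bar\tau}-N_\infty)$. Approximate $(B,D^*)$ by $(\Gamma,D)$ using (A1) and (A2). Then $D$ vanishes on $\{Y\in\cA\}$. Since $\mu$ is absolutely continuous on $\cA^c$, the pair $(\Gamma,D)$ is a correction. The associated $Z$ is close to $Z^*$, and $M$ is $\cG$-measurable and close to $0$. Replacing $D$ by $D-c^{-1}M\1_{\{Y\notin\cA\}}$ makes $M$ vanish, and we conclude by Proposition \ref{prop:upper} (ii).

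\medskip
\noindent\textbf{2.} Let $\e_n\to0$ and $\tau_n\in\cT$ be such that $J_{2,\e_n}(\tau_n)\le C\e_n^2$ and $(W,\tau_n)\to(W,\tau)$ in law, with $\tau\in\cS$. In view of Step 1 and Lemma \ref{lem:compact}, it remains to prove that
\begin{equation}\label{liminf}
\liminf_n\e_n^{-2}J_{2,\e_n}(\tau_n)\ge\Lambda_\cA(\tau).
\end{equation}
Write $X_n:=X^{\e_n}_{\tau_n}$. After enlarging the space by an independent uniform variable, a conditionally optimal coupling provides $\xi_n$ such that
\begin{equation}\label{coupling}
\cL(\xi_n|\cF^0)=\mu,\qquad Z_n:=\frac{X_n-\xi_n}{\e_n},\qquad\|Z_n\|^2=\e_n^{-2}J_{2,\e_n}(\tau_n).
\end{equation}
Fix $K>0$ and a finite set $F\subset\cA$. Let $A_n:=\{{\rm dist}(X_n,F)\le K\e_n\}$. On $A_n$ and for large $n$, let $\pi_n$ be the point of $F$ nearest to $X_n$. The variable $Z_n':=\1_{A_n}(X_n-\pi_n)/\e_n$ is $\cF_{\tau_n}$-measurable and bounded by $K$. Moreover,
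$$
\P(Z_n\1_{A_n}\neq Z'_n)\le\P(|Z_n|>\e_n^{-1/2})+\sum_{a\in F}\mu\big(\{y:0<|y-a|\le K\e_n+\sqrt{\e_n}\}\big)\longrightarrow0.
$$
Let $k$ be bounded with compact support, and $N:=\int_0^\cdot k\,dW^0$. Then $\E[Z'_n(N_\infty-N_{\tau_n})]=0$. Since $\sup_t|N_t|\in\LL^2$, the Cauchy-Schwarz inequality gives $\E[Z_n\1_{A_n}(N_\infty-N_{\tau_n})]\to0$. Set $S_n:=N_\infty-\1_{A_n}(N_\infty-N_{\tau_n})$. By \eqref{cov} and $\E^0[\xi_n]=0$,
$$
\E[Z_nS_n]\longrightarrow\int k\,p_\tau\,dt,\qquad\|S_n\|^2=\int k(t)^2\big(1-\P(A_n,\tau_n\le t)\big)dt.
$$

\noindent\textbf{3.} The pair $(\xi_n,\tau_n)$ converges in law to $(W_\tau,\tau)$, and its first marginal is always $\mu$. Approximating $\1_F$ in $L^1(\mu)$ by bounded continuous functions, we obtain
$$
\P(\xi_n\in F,\,\tau_n\le t)\longrightarrow\P(W_\tau\in F,\,\tau\le t)\quad\mbox{for a.e. }t.
$$
Also $\P(\xi_n\in F,A_n^c)\le\P(|Z_n|>K)\le C/K^2$. In the inequality $\|Z_n\|^2\ge2\E[Z_nS_n]-\|S_n\|^2$, we now let $n\to\infty$, then $K\to\infty$ and $F\uparrow\cA$. This gives
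$$
\liminf_n\|Z_n\|^2\ge\int\big(2k\,p_\tau-k^2(1-s_\tau)\big)dt.
$$
Taking $k=\1_{[0,T]}\,p_\tau/(1-s_\tau)$ and $T\to\infty$ yields \eqref{liminf}.
\end{proof}

\begin{example}
For the following target, $\cW_1$ selects Rost's embedding and $\cW_2$ does not. For $\eta\in(0,1)$, let $\lambda$ be uniform on $\{1\le|x|\le1+\eta\}$, and $\mu:=\frac14(\delta_{-1}+\delta_1)+\frac12\lambda$. Let $H$ be the exit time of $W$ from $(-1,1)$, and $q:=p_H$. Every $\tau\in\cS$ satisfies $p_\tau\ge q$ and $\int(p_\tau-q)dt=v-1\le3\eta$.

By symmetry, $|W_{\tau_R}|=b^+(\tau_R)$, so that Rost's rule fills the atoms first: $s_{\tau_R}=(1-p_{\tau_R})\wedge\frac12$. Let instead $\tau$ choose, by a fair coin, between $H$ and an embedding of $\lambda$. Then $s_\tau=(1-q)/2$, and
$$
\Lambda_\cA(\tau_R)\ge\int\frac{q^2}{q\vee\frac12}\,dt,\qquad\Lambda_\cA(\tau)\le\int\frac{2q^2}{1+q}\,dt+12\eta.
$$
Since $(1+q)/2>q\vee\frac12$ when $0<q<1$, we have $\Lambda_\cA(\tau)<\Lambda_\cA(\tau_R)$ for small $\eta$.
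\end{example}

The assumption of Theorem \ref{thm:atoms} cannot be dropped either.

\begin{proposition}
In the space of centered laws with finite variance, endowed with $\cW_2$, there is a dense $G_\delta$ set of targets for which $\e^{-2}V_{2,\e}$ has no limit as $\e\to0$.
\end{proposition}

\begin{proof}
Let $g(\mu)$ be the squared $\cW_2$ distance from $\mu$ to the set of centered Gaussian laws, including $\delta_0$. For $\tau\in\cS$ and $t\ge0$, we have $\E|\tau-t|=\|W_\tau-W_t\|^2\ge g(\mu)$. With $\hat\tau$ an independent copy of $\tau$, this gives $v-\Lambda(\tau)=\frac12\E|\tau-\hat\tau|\ge g(\mu)/2$.

The quantities $v$, $g$ and $V_{2,\e}$ are continuous in $\mu$. So, for each $n\ge1$, the sets
$$
\bigcup_{\e<1/n}\Big\{\e^{-2}V_{2,\e}>v-\frac1n\Big\},\qquad\bigcup_{\e<1/n}\Big\{\e^{-2}V_{2,\e}<v-\frac g2+\frac1n\Big\},\qquad\{g>0\}
$$
are open. The first and third contain the nondegenerate purely atomic laws, by Theorem \ref{thm:atoms} for the first. The second contains the absolutely continuous laws, by Theorem \ref{thm:rost}. Hence they are all dense, and so is their intersection by Baire's theorem. On this intersection, the upper limit of $\e^{-2}V_{2,\e}$ is $v$, and the lower limit is at most $v-g/2<v$.
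\end{proof}

\section{Extension to higher dimension}\label{sec:dim}

Let now $W$ and $W^0$ take values in $\R^d$, $d\ge2$, and let $r=2$. All definitions are unchanged. The role of the mean is now played by the integrals of all harmonic functions.

\begin{assumption}\label{assum}
{\rm(i)} $\mu$ is concentrated on a bounded convex open set $O\ni0$, where it has a continuous density $\rho$ with $0<\inf_O\rho\le\sup_O\rho<\infty$.

\noindent{\rm(ii)} For a ball $\mathbf B\supset\bar O$ centered at $0$, with Green operator $G$ for $\frac12\Delta$, the function $G\delta_0-G\mu$ is nonnegative on $\mathbf B$ and positive on $O$.
\end{assumption}

We use the following theorem of Rost \cite{Ro}. If two probability measures on $\mathbf B$ satisfy $G\lambda\ge G\lambda'$, then a Brownian motion with initial law $\lambda$ can be stopped with law $\lambda'$, at a randomized stopping time smaller than its exit time from $\mathbf B$. Thus (ii) is a strict form of embeddability, and $\cS\neq\emptyset$. By convexity, the martingale $W_{\cdot\wedge\tau}$ stays in $\bar O$ for all $\tau\in\cS$.

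Let $\cH\subset L^2(\mu;\R^d)$ be the closed subspace of gradients of functions harmonic in $O$, with orthonormal basis $(e_j)_{j\ge1}$. For $\tau\in\cS$, define
$$
\Lambda_\cH(\tau):=\sum_{j\ge1}\int\big|\E[e_j(W_\tau)\1_{\{\tau>t\}}]\big|^2dt.
$$
By Parseval's identity, this does not depend on the basis. The dilations $x\mapsto e(\theta x)$ of any $e\in\cH$ converge to $e$ in $L^2(\mu;\R^d)$ as $\theta\uparrow1$. We may therefore take $e_j=\nabla h_j$, with $h_j\in C_c^\infty(\R^d)$ harmonic near $\bar O$. The next lemma, proved in Appendix \ref{sec:app}, replaces Lemma \ref{lem:relabel}.

\begin{lemma}\label{lem:harmonic}
Let Assumption \ref{assum} {\rm(i)} hold. Let $Y\sim\mu$ and $D\in\LL^2$ satisfy $\E[D\cdot e(Y)]=0$ for all $e\in\cH$. For all $\ell>0$, there is $u\in C_c^\infty(O)$ such that
$$
\limsup_{\e\to0}\e^{-1}\cW_2\big(\cL(Y+\e D),\,\mu-\e\Delta u\,dx\big)\le\ell.
$$
\end{lemma}

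\begin{theorem}\label{thm:dim}
Under Assumption \ref{assum}, the conclusions of Theorem \ref{thm:atoms} hold with $\Lambda_\cH$ in place of $\Lambda_\cA$.
\end{theorem}

\begin{proof}
\textbf{1.} Fix $\bar\tau\in\cS$, and set $Y:=W_{\bar\tau}$ and $Z^*:=\sum_je_j(Y)\,\E^0[e_j(Y)\cdot W^0_{\bar\tau}]$. Since
$$
\E^0[e_j(Y)\cdot W^0_{\bar\tau}]=\int\E[e_j(Y)\1_{\{\bar\tau>t\}}]\cdot dW^0_t,
$$
we have $\|Z^*\|^2=\Lambda_\cH(\bar\tau)$. Given $\ell>0$, choose $T$ and $\cG$ by (A2) so that $D:=\E[W^0_{\bar\tau}-Z^*|\cG\vee\cI]$ is within $\ell$ of $W^0_{\bar\tau}-Z^*$. Then $\E[D\cdot e_j(Y)|\cG]=0$ for all $j$. We apply Lemma \ref{lem:harmonic} on each atom of $\cG$ and realize the optimal couplings with $U'$. This gives a $\cG$-measurable $u$ and a variable $Y_\e$ with
$$
\nu_\e:=\cL(Y_\e|\cF^0)=\mu-\e\Delta u\,dx,\qquad\limsup_{\e\to0}\e^{-1}\|X^\e_{\bar\tau}-Y_\e\|\le\|Z^*\|+2\ell.
$$
We now repeat the construction of Proposition \ref{prop:upper}, with $(\tau,\xi):=(\bar\tau,Y_\e)$ on $R^c$. Let $H$ be the exit time of $W$ from the ball of radius $\eta$. The position $W_H$ is independent of $H$, with law $\beta$ uniform on the sphere. The potential $G\beta$ equals $G\delta_0$ outside this ball. Inside, it is a constant which tends to infinity as $\eta\to0$. Since $G\mu$ is bounded and continuous, we may fix $\eta$ so that the continuous function $G\beta-G\mu$ is nonnegative on $\mathbf B$ and positive on $O$.

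The function $u$ takes finitely many values in $C_c^\infty(O)$. Hence, for small $\e$, $\mu_\e:=\mu+\frac{1-\delta}\kappa(\mu-\nu_\e)$ is a probability measure, and
$$
G\mu_\e=G\mu-2\e\,\frac{1-\delta}\kappa\,u\le G\beta.
$$
By Rost's theorem, the reserve can embed $\mu$ if $H\le T$, and $\mu_\e$ if $H>T$. With $\xi:=W_\tau$ on $R$, we obtain $\cL(\xi|\cF^0)=\mu$ and $\|\1_RW^0_\tau\|^2=\|\1_RW_\tau\|^2\le\delta\sup_O|x|^2$. Letting $\e\to0$, and then $\delta,\ell\to0$, we get $\limsup\e^{-2}V_{2,\e}\le\Lambda_\cH(\bar\tau)$.

\medskip
\noindent\textbf{2.} Let $\e_n\to0$ and $J_{2,\e_n}(\tau_n)\le C\e_n^2$, and write $X:=X^{\e_n}$. Then $\E[\tau_n]\le\|X_{\tau_n}\|^2$ is bounded. As in the first paragraph of the proof of Lemma \ref{lem:compact}, we may assume that $(W,\tau_n)\to(W,\tau)$ in law, and $\tau\in\cS$ by Fatou's lemma. We prove the analogue of \eqref{liminf}, with $\xi_n$ and $Z_n$ as in \eqref{coupling}.

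The function $\Psi:={\rm dist}(\cdot,O)^2$ is convex and $C^{1,1}$, with $\Delta\Psi\ge2$ a.e.\ outside $\bar O$. It\^o's formula, applied after mollification, gives
$$
\E\int_0^{\tau_n}\1_{\{X_t\notin\bar O\}}dt\le\E[\Psi(X_{\tau_n})]\le C\e_n^2.
$$
Fix $j$. We have $\Delta h_j=0$ on $\bar O$, and $\int h_jd\mu=h_j(0)$. We compute $\E^0[h_j(X_{\tau_n})]-h_j(0)$ in two ways, by a Taylor expansion at $\xi_n$ and by It\^o's formula. The $dW$ integral has zero conditional expectation, so that
$$
\chi_{n,j}:=\E^0[e_j(\xi_n)\cdot Z_n]=\E^0\Big[\int_0^{\tau_n}e_j(X_t)\cdot dW^0_t\Big]+O(\e_n)\quad\mbox{in }\LL^1.
$$
Both conditional expectations are bounded in $\LL^2$, so the remainder tends to $0$ weakly in $\LL^2$. For bounded $k:\R_+\to\R^d$ with compact support, it follows that
$$
\E\Big[\chi_{n,j}\int k\cdot dW^0\Big]=\int k(t)\cdot\E[e_j(X_t)\1_{\{\tau_n>t\}}]dt+o(1)\longrightarrow\int k(t)\cdot\E[e_j(W_t)\1_{\{\tau>t\}}]dt.
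$$
As $e_j(W_{\cdot\wedge\tau})$ is a bounded martingale, $W_t$ may be replaced by $W_\tau$ in the limit. Thus $\liminf_n\|\chi_{n,j}\|^2$ is at least the $j$-th term of $\Lambda_\cH(\tau)$. Finally, the $e_j(\xi_n)$ are orthonormal conditionally on $\cF^0$, so that $\|Z_n\|^2\ge\sum_j\|\chi_{n,j}\|^2$ by Bessel's inequality. We conclude by Fatou's lemma.
\end{proof}

\begin{example}
Let $O$ be a ball centered at $0$, and let $\rho$ be radial and satisfy Assumption \ref{assum} (i). Then (ii) holds, since $\mu$ is a mixture of uniform laws on spheres whose radii approach that of $O$. Take the constant coordinate fields as $e_1,\dots,e_d$. They contribute $d\Lambda(\tau)$ to $\Lambda_\cH(\tau)$. If the law of $(\tau,W_\tau)$ is invariant under rotations, the other terms vanish: by the mean value property,
$$
\E[e_j(W_\tau)\1_{\{\tau>t\}}]=p_\tau(t)\,e_j(0)=p_\tau(t)\int e_j\,d\mu=0\quad\mbox{for }j>d.
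$$
An independent uniform rotation makes any embedding invariant without changing the law of $\tau$. Hence $\e^{-2}V_{2,\e}\to d\min_\cS\Lambda$, and the selected embeddings minimize the same criterion as in Theorem \ref{thm:rost}.
\end{example}

We have not identified the minimizers of $\Lambda_\cH$ for non-radial targets, nor those of $\Lambda_\cA$ for targets having both atoms and a density.

\appendix
\section{Technical Results}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:compact}}

By \eqref{lower}, $t\,p_{\tau_n}(t)^2\le\Lambda(\tau_n)\le C$, so that $(\tau_n)$ is tight. Let $(W^*,\tau^*)$ be a limit in law of a subsequence of $(W,\tau_n)$. The independence of $(W_{\cdot\wedge t},\tau_n\wedge t)$ and $W_{t+\cdot}-W_t$ passes to the limit. Hence $A_t(W^*):=\P(\tau^*\le t|W^*)$ is adapted to the right-continuous augmented filtration of $W^*$. Then $\tau:=\inf\{t:A_t(W)\ge U\}$ is a stopping time of $(W,U)$, and $(W,\tau)$ has the law of $(W^*,\tau^*)$. By tightness, $X^{\e_n}_{\tau_n\wedge t}\to W_{\tau\wedge t}$ in law for all $t\le\infty$. By convexity of $\cW_1$, $\cL(X^{\e_n}_{\tau_n})\to\mu$ in $\cW_1$. Thus $W_\tau\sim\mu$.

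It remains to check that $\tau$ is integrable. By Jensen's inequality, $\E|X^{\e_n}_{\tau_n\wedge t}-x|\le\E|X^{\e_n}_{\tau_n}-x|$. By Fatou's lemma, $\E|W_{\tau\wedge t}-x|\le\int|y-x|\mu(dy)$ for all $x$. A centered variable $Y$ satisfies $\E[Y^2]=\int_\R(\E|Y-x|-|x|)dx$. Therefore $\E[\tau\wedge t]=\E[W_{\tau\wedge t}^2]\le v$ for all $t$. \qed

\subsection{Proof of Lemma \ref{lem:relabel}}

By a diagonal argument, it suffices to obtain $\limsup\e^{-1}\|Y_\e-Y-\e D\|\le2\ell$ for a given $\ell>0$. Let $D'$ be a finitely valued function of $D$, vanishing on $\{D=0\}$, with $\|D-D'\|\le\ell$. For each value $z\neq0$ of $D'$, the measure $\P(Y\in\cdot\,,D'=z)$ has a density $\rho_z$. Choose a $1$-periodic $C^1$ function $\theta:\R\to[0,1]$ with $\theta(0)=0$ and $\|D'\|^2\int_0^1(1-\theta)^2\le\ell^2$, and set
$$
T_z(y):=y+\e z\,\theta\Big(\frac y{L\e}\Big).
$$
We fix $L$, independent of $\e$, so large that $(1+\alpha)^{-1}\le T_z'\le2$ for all values $z$ of $D'$. Then $T_z$ maps each cell $Q=[iL\e,(i+1)L\e)$, $i\in\mathbb Z$, onto itself. Let $Y':=T_{D'}(Y)$. By the Riemann-Lebesgue lemma for periodic functions,
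$$
\e^{-2}\|Y'-Y-\e D'\|^2=\sum_{z\ne0}z^2\int_\R\Big(1-\theta\Big(\frac y{L\e}\Big)\Big)^2\rho_z(y)dy\longrightarrow\|D'\|^2\int_0^1(1-\theta)^2\le\ell^2.
$$

Write $\lambda:=\cL(Y)$ and $\nu:=\cL(Y')$, and let $\nu^+$ and $\nu^-$ be the positive and negative parts of $\nu-(1+\alpha)\lambda$. The map $T_0$ is the identity. For $z\neq0$, the image of $\rho_zdy$ by $T_z$ has density at most $(1+\alpha)\rho_z\circ T_z^{-1}$. Moreover, $f\circ T_z^{-1}\to f$ in $L^1(\R)$ for every $f\in L^1(\R)$: this is clear for $f\in C_c(\R)$, and the composition operators have norm at most $2$. Hence $\nu^+(\R)\to0$.

Each cell satisfies $\nu(Q)=\lambda(Q)$, so that $\nu^-(Q)\ge\nu^+(Q)$. We define $Y_\e$ with the help of $U'$. With probability $\frac{d\nu^+}{d\nu}(Y')$, it is a sample of $\nu^-$ conditioned on the cell of $Y'$. Otherwise it equals $Y'$. Then
$$
\cL(Y_\e)\le\nu-\nu^++\nu^-=(1+\alpha)\lambda,\qquad\|Y_\e-Y'\|^2\le(L\e)^2\nu^+(\R)=o(\e^2),
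$$
which completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:harmonic}}

We first prove a variant of the first order expansions of $\cW_2$ in \cite[Chapter 8]{AGS}: for all $D\in\LL^2$ and $\psi\in C_c^\infty(O;\R^d)$,
\begin{equation}\label{BB}
\limsup_{\e\to0}\e^{-1}\cW_2\big(\cL(Y+\e D),\,\mu-\e\,{\rm div}\,\psi\,dx\big)\le\big\|\E[D|Y]-(\psi/\rho)(Y)\big\|.
\end{equation}
Both sides are $1$-Lipschitz in $D$, so we may assume that $D$ is finitely valued. We may also assume that the density $\rho_z$ of $\P(Y\in\cdot\,,D=z)$ belongs to $C_c^\infty(O)$ for $z\neq0$. To see this, restrict these densities to a large compact subset of $O$, multiply them by a constant slightly smaller than $1$, and mollify. Their sum remains below $\rho$, which is continuous and positive. A maximal coupling given $Y$ realizes the new densities by changing $D$ on an event of small probability.

The density of $Y+\e D$ is then $\rho-\e\,{\rm div}\,\psi_\e$, where
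$$
\psi_\e:=\sum_{z\ne0}z\int_0^1\rho_z(\cdot-\e sz)\,ds\longrightarrow\rho\;\E[D|Y=\cdot\,]
$$
uniformly, with supports in a fixed compact subset of $O$. The linear interpolation between $\rho-\e\,{\rm div}\,\psi_\e$ and $\rho-\e\,{\rm div}\,\psi$ has density $(1+O(\e))\rho$, and solves the continuity equation with flux $\e(\psi-\psi_\e)$. By the Benamou-Brenier formula, the squared distance between the two measures is at most $(1+O(\e))\,\e^2\int_O|\psi-\psi_\e|^2/\rho\,dx$. This proves \eqref{BB}.

Now consider the fields $\psi/\rho$ with $\psi=\nabla u+\psi_0$, where $u\in C_c^\infty(O)$ and $\psi_0\in C_c^\infty(O;\R^d)$ is divergence free. An element of $L^2(\mu;\R^d)$ orthogonal to all of them is a gradient by de Rham's theorem, and its potential is harmonic by Weyl's lemma. So it belongs to $\cH$, and the closure of these fields contains $\cH^\perp$. By assumption, $\E[D|Y=\cdot\,]\in\cH^\perp$. We may thus choose such a $\psi$ for which the right hand side of \eqref{BB} is at most $\ell$. Since ${\rm div}\,\psi=\Delta u$, the lemma follows. \qed

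\end{document}
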